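\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\Vth}{V_{\mathrm{th}}}
\newcommand{\w}[1]{\mathbf{W}^{(#1)}}
\newcommand{\wo}[1]{\mathbf{W}_*^{(#1)}}
\newcommand{\hz}{\widehat{z}}

\title{One Inequality per Layer: When Spiking Graph Networks\\ Meet the Degree Eigenvector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spiking graph networks replace real-valued node representations by binary spike trains. The main theorem on \textsc{SpikeGCL} (Li et al., 2024) supports this replacement: firing rates over $T$ steps approximate an $L$-layer graph convolutional network (GCN) to order $1/T$. Its proof expands the network and follows $L$ remainder terms through nested activations. We give a proof that needs only one linear inequality between the errors of consecutive layers. The activation drops out because firing rates are nonnegative, and the graph drops out because aggregation fixes the vector of square-root degrees. The bound also improves: for maximum degree $D$, the factor $(1+D)^{L/2}$ becomes $(1+D)^{1/2}$. The original proof uses two conditions that its statement omits. We recover the published bound in every case where they hold, and show that the statement is false if either is simply dropped.
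\end{abstract}

\section{Introduction}

Graph convolutional networks \citep{kipf} compute a real vector for each node, which is costly to store on a large graph. Spiking neural networks (SNNs) emit bits instead. In \textsc{SpikeGCL}, \citet{spikegcl} split the $d$ node features into $T$ groups and feed one group per time step to integrate-and-fire neurons.

Their Theorem~2 compares the firing rate $\hz_v$ of such a network with the output $z_v^*$ of a given $L$-layer GCN of width $d/T$, called the \emph{oracle}. Suppose that degrees are at most $D$, that the oracle's weights have operator norm at most $\nu$, and that membrane potentials are at least $-\kappa\Vth$, where $\Vth$ is the firing threshold and $\kappa>1$. The theorem asserts that some SNN satisfies
\begin{equation}\label{eq:published}
 \sup_{\mathcal G}\sup_{v}\|\hz_v-z_v^*\|_2\le\frac{\sqrt d\,\kappa\,q^L}{T\sqrt T},
 \qquad q:=\sqrt{1+D}\,\nu .
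\end{equation}
The proof inserts a ReLU around each firing rate, substitutes each layer into the next, and splits off one remainder vector per layer. Every remainder must then be bounded through all the layers above it. This suggests a question:
\begin{center}
\textit{Can the guarantee be proved by looking at a single layer, without expanding the network?}
\end{center}

\paragraph{Present work.}
We show that it can. The statement first needs a correction, because the original proof uses two further conditions:
\begin{itemize}
\item[(C1)] no membrane potential exceeds $\Vth$;
\item[(C2)] $1+q+\dots+q^{L-1}\le q^L$, which is true for all $L$ when $q\ge2$.
\end{itemize}
Condition (C1) is invoked there as a fact when the first remainder is bounded, but a neuron that fires at most once per step can violate it. Condition (C2) is the last step of that proof. Our contributions are as follows:
\begin{itemize}
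\item We prove the guarantee from one inequality per layer. There are no nested activations, no remainder vectors, and no layer-by-layer degree estimates.
\item We obtain a stronger conclusion from weaker hypotheses. Our bound holds for every $q$, constrains only the final potentials, and contains the degree just once. Under (C1) and (C2) it implies Eq.~\ref{eq:published} with the same constant.
\item We show that the correction is unavoidable. If either (C1) or (C2) is deleted, there are inputs on which no choice of SNN weights achieves Eq.~\ref{eq:published}.
\end{itemize}

\section{Related Work}

\paragraph{Conversion to spiking networks.}
Summing the membrane equation over time expresses a firing rate as the mean input minus a residual potential. We take this step from \citet{rueckauer}, who then expand the resulting recursion through the layers. \citet{ding} use the same identity in the limit $T\to\infty$. Errors caused by saturation and by uneven spike arrival are studied by \citet{bu} and \citet{hao}, and our first counterexample exploits these known effects. Recently, \citet{oh} proved tracking bounds for leaky neurons under an $\ell_\infty$ contraction condition on the weights. The closest work is \citet{spikegcl}, which contains the only proof of Eq.~\ref{eq:published} that we know of. The model and the choice of weights below are theirs.

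\paragraph{Error propagation in graph networks.}
Layerwise recursions are a standard way to bound perturbations \citep{neyshabur}. \citet{liao} apply them to GCNs and obtain powers of the maximum degree, which \citet{ju} replace by spectral norms in their generalization bounds. The square-root degree eigenvector is classical \citep{chung} and is central to analyses of oversmoothing \citep{oono}. We claim none of these tools as new. Our contribution is to combine them into a shorter proof and a sharper bound at each node.

\section{Preliminaries}\label{sec:pre}

\paragraph{Problem formulation.}
Let $\mathcal G$ be a finite undirected graph with node set $\mathcal V$, neighborhoods $\mathcal N_v$, and features $x_v\in\mathbb R^d$. Put $w_v=\sqrt{1+|\mathcal N_v|}$. The aggregation matrix $\mathbf A$ has entries $a_{vu}=1/(w_vw_u)$ for $u\in\mathcal N_v\cup\{v\}$, and $a_{vu}=0$ otherwise. The oracle computes
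\begin{equation}\label{eq:gcn}
 z_v^0=x_v,\qquad y_v^l=\sum_u a_{vu}\wo{l}z_u^{l-1},\qquad z_v^l=\relu(y_v^l)\in\mathbb R^m\qquad(1\le l\le L),
\end{equation}
and outputs $z_v^*=z_v^L$. The width in Eq.~\ref{eq:published} is $m=d/T$. Everything below also holds if the last ReLU is omitted.

\paragraph{Spiking neural networks.}
Split the coordinates of $x_v$ into groups $x_v^1,\dots,x_v^T$. An SNN has $m$ neurons for each node and layer. At step $t$ they receive the currents
\[
 H_v^1(t)=\sum_u a_{vu}\w{1}_t x_u^t,\qquad
 H_v^l(t)=\sum_u a_{vu}\w{l}s_u^{l-1}(t)\quad(l\ge2).
\]
A coordinate of the spike vector $s_v^l(t)\in\{0,1\}^m$ is $1$ exactly when that coordinate of $V_v^l(t-1)+H_v^l(t)$ is at least $\Vth>0$. The membrane potential is reset by subtraction:
\begin{equation}\label{eq:if}
 V_v^l(t)=V_v^l(t-1)+H_v^l(t)-\Vth\, s_v^l(t),\qquad V_v^l(0)=0 .
\end{equation}
The firing rates are $\hz_v^{\,l}=\frac1T\sum_{t=1}^T s_v^l(t)$, and the output is $\hz_v=\hz_v^{\,L}$. We also set $\hz_v^{\,0}=x_v$.

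\paragraph{The converted network.}
Let $\w{1}_{*,t}$ consist of the columns of $\wo{1}$ that act on group $t$, so that $\sum_t\w{1}_{*,t}x_u^t=\wo{1}x_u$. The \emph{converted network} is the SNN with
\[
 \w{1}_t=T\Vth\w{1}_{*,t},\qquad \w{l}=\Vth\wo{l}\quad(l\ge2).
\]
This is the construction of \citet{spikegcl}, with a missing factor $\Vth$ restored in the first layer. It does not depend on $\mathcal G$. By linearity, its mean currents satisfy
\begin{equation}\label{eq:mean}
 \frac1{T\Vth}\sum_{t=1}^T H_v^l(t)=\sum_u a_{vu}\wo{l}\hz_u^{\,l-1}\qquad(1\le l\le L).
\end{equation}

\section{Theoretical guarantees}

\begin{theorem}[Informal]\label{thm:informal}
If the final membrane potentials of the converted network are bounded, then its firing rates are within $O(\sqrt m/T)$ of the oracle's output at every node. At any depth, the constant depends on the graph only through that bound and the square root of the node's own degree.
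\end{theorem}

Theorem~\ref{thm:main} in Appendix~\ref{app:proof} is the precise version. Two observations replace the expansion in the original proof. First, a ReLU never moves a vector away from a nonnegative vector. Since firing rates are nonnegative, we may \emph{delete} the oracle's ReLU when bounding the error of a layer, and what is left is linear. Second, $\mathbf Aw=w$. An error that is bounded by a multiple of $w$ therefore keeps that bound under any number of aggregations.

\section{Conclusion}
The approximation guarantee for \textsc{SpikeGCL}, with the hypotheses its proof uses, follows from a linear inequality and an eigenvector identity. This route also shows that the exponential dependence on the degree came from the analysis and is not a property of GCNs.

\appendix
\section{Theory and proof}\label{app:proof}

We work with the oracle and the converted network of Section~\ref{sec:pre}, under three assumptions.

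\begin{assumption}\label{ass:deg}
Every node of $\mathcal G$ has at most $D$ neighbors.
\end{assumption}
\begin{assumption}\label{ass:op}
$\|\wo{l}\|_{\mathrm{op}}\le\nu$ for $1\le l\le L$.
\end{assumption}
\begin{assumption}\label{ass:pot}
The final potentials satisfy $\|V_v^l(T)\|_\infty\le\kappa\Vth$ for all $v$ and $l$.
\end{assumption}

\begin{remark}
The first two assumptions are those of \citet{spikegcl}. Their third assumption, together with (C1), places every potential at every step in $[-\kappa\Vth,\Vth]$ with $\kappa>1$. This implies Assumption~\ref{ass:pot}.
\end{remark}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:deg}--\ref{ass:pot}, the converted network satisfies, at every node $v$,
\begin{equation}\label{eq:main}
 \|\hz_v-z_v^*\|_2
 \;\le\;\frac{\kappa\sqrt m}{T}\Bigl(1+\sqrt{1+|\mathcal N_v|}\,\sum_{j=1}^{L-1}\nu^j\Bigr)
 \;\le\;\frac{\kappa\sqrt m}{T}\sum_{j=0}^{L-1}q^j .
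\end{equation}
In particular, if $m=d/T$ and (C2) holds, then Eq.~\ref{eq:published} holds, with the supremum taken over all input graphs that satisfy the assumptions.
\end{theorem}

Write $\varepsilon=\kappa\sqrt m/T$, and let $e^l\in\mathbb R^{\mathcal V}$ be the vector of errors $e_v^l=\|\hz_v^{\,l}-z_v^l\|_2$. Inequalities between vectors are entrywise, and $\mathbf 1$ is the all-ones vector.

\begin{lemma}\label{lem:layer}
$e^l\le\nu\mathbf Ae^{l-1}+\varepsilon\mathbf 1$ for $1\le l\le L$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Sum Eq.~\ref{eq:if} over $t$, divide by $T\Vth$, and use Eq.~\ref{eq:mean}. Subtracting $y_v^l$ gives
\[
 \hz_v^{\,l}-y_v^l=\sum_u a_{vu}\wo{l}\bigl(\hz_u^{\,l-1}-z_u^{l-1}\bigr)-\frac{V_v^l(T)}{T\Vth}.
\]
By Assumptions~\ref{ass:op} and~\ref{ass:pot}, the right side has norm at most $\nu(\mathbf Ae^{l-1})_v+\varepsilon$. The left side has norm at least $e_v^l$, because replacing a negative coordinate of $y_v^l$ by $0$ brings it closer to $\hz_v^{\,l}\ge0$.
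\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\mathbf Aw=w$, since $(\mathbf Aw)_v$ is a sum of $w_v^2$ terms equal to $1/w_v$. As $\mathbf A$ has nonnegative entries and $\mathbf 1\le w$, it follows that $\mathbf A^j\mathbf 1\le w$ for all $j$. Iterating Lemma~\ref{lem:layer} from $e^0=0$ yields
\[
 e^L\le\varepsilon\sum_{j=0}^{L-1}\nu^j\mathbf A^j\mathbf 1
 \le\varepsilon\Bigl(\mathbf 1+\sum_{j=1}^{L-1}\nu^j\,w\Bigr).
\]
This is the first inequality in Eq.~\ref{eq:main}. The second holds because $w_v\nu^j\le q^j$ for $j\ge1$.
\end{proof}

\begin{remark}
For $\nu\le1$ the error is at most $\varepsilon L\sqrt{1+D}$. \citet{spikegcl} suggest changing the aggregation rule to avoid the factor $(1+D)^{L/2}$. Eq.~\ref{eq:main} avoids it for the GCN itself.
\end{remark}

\section{Discussion}

The proof above is complete and uses nothing from this section. Here we explain why the published statement has to be corrected.

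\subsection{Discussion on the two conditions}

All examples have $d=T$, $m=1$, and no edges, so the right side of Eq.~\ref{eq:published} is $\kappa q^L/T$. We use one fact, which is immediate by induction on $t$: a neuron whose currents all lie in $[0,\Vth]$ keeps its potential in $[0,\Vth)$.

\begin{proposition}\label{prop:false}
Fix $\kappa>1$. In each of the following cases there are an oracle and a graph satisfying Assumptions~\ref{ass:deg} and~\ref{ass:op} for which every SNN violates Eq.~\ref{eq:published}.
\begin{itemize}
\item[(a)] $D=0$ and $\nu=2$, so that (C2) holds, and all potentials of the converted network are nonnegative.
\item[(b)] $D$ and $\nu$ are arbitrary with $0<q<1$, and all potentials of the converted network lie in $[0,\Vth)$, so that (C1) holds.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
(a) Take $L=1$, $T>4\kappa+1$, and $\wo{1}=(0,\dots,0,1)$. Take two isolated nodes with features $0$ and $(0,\dots,0,1)^\top$. Their oracle outputs are $0$ and $1$. The converted network has nonnegative currents, hence nonnegative potentials. In any SNN, the two nodes receive the same currents before step $T$, so their firing rates differ by at most $1/T$. One of them therefore has error at least $(T-1)/(2T)>2\kappa/T$.

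(b) Note that $\nu\le q<1$. Choose $L$ with $\kappa q^L<1/2$, and then $T$ with $c:=1/(2T\nu^{L-1})\le1$. Take one node whose features all equal $c/(\nu\sqrt T)$. Let $\wo{1}=\frac{\nu}{\sqrt T}(1,\dots,1)$ and $\wo{l}=\nu$ for $l\ge2$. Each current of the converted network is $0$, $c\Vth$, or $\nu\Vth$, so its potentials lie in $[0,\Vth)$. The oracle outputs $c\nu^{L-1}=1/(2T)$. Every firing rate is a multiple of $1/T$, so every SNN has error at least $1/(2T)>\kappa q^L/T$.
\end{proof}

\begin{remark}\label{rem:sharp}
Eq.~\ref{eq:main} is sharp for $D=0$, $\nu=\kappa=1$, and any $L\le T$. Let $0<\eta\le1/T$ and take one node whose features all equal $(1-\eta)/\sqrt T$. Let $\wo{1}=\frac1{\sqrt T}(1,\dots,1)$ and $\wo{l}=1-\eta$ for $l\ge2$. Every nonzero current equals $(1-\eta)\Vth$. A neuron that receives $n$ such currents, $1\le n\le T$, fires $\lfloor n(1-\eta)\rfloor=n-1$ times. Hence $\hz_v=1-L/T$, whereas $z_v^*=(1-\eta)^L$. As $\eta\to0$, the error tends to $L/T$, which is the bound in Eq.~\ref{eq:main}.
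\end{remark}

\subsection{Limitation}

(i) When $1\le q<2$ and (C2) fails, the original argument does not give Eq.~\ref{eq:published}. Our Eq.~\ref{eq:main} still holds in this range. Remark~\ref{rem:sharp} shows that the converted network can violate Eq.~\ref{eq:published} there, and we do not determine when other weights could satisfy it.
(ii) On any given input, Assumption~\ref{ass:pot} holds for some $\kappa$, but the rate $1/T$ requires $\kappa$ to stay bounded as $T$ grows. This excludes neurons under sustained inhibition or saturation, as the hypotheses of the original proof also do.
(iii) Like the original theorem, ours concerns integrate-and-fire neurons in every layer, with reset by subtraction. It does not cover leaky neurons or reset to zero.

\end{document}
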